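\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,enumerate}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\E}{{\rm E}}
\newcommand{\J}{\mathcal J}
\newcommand{\K}{\mathcal K}
\DeclareMathOperator{\sgn}{sgn}

\title{On the optimal constants relating Stein's density approach\\ to Fisher information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We find the best constant in the bound of the $L^1$ distance to a target density by the square root of the generalized Fisher information distance. The result covers every even log-concave target on the line whose increasing transport map from the Gaussian is concave on the positive half-line. The constant is the $L^2$ norm, under the target, of the solution of the Stein equation for the sign function. For the standard Gaussian it equals $\sqrt{\log 2}$, and this value is optimal in every dimension. We also show that the best constant for the uniform distance to the standard Gaussian density on the line is $1/2$.
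\end{abstract}

\section{Foreword}

Ley and Swan \cite{LS11,LS13} derived from Stein's density approach that, under regularity conditions on two densities $p,q$ and a test function $l$,
\begin{equation}\label{eq:LS}
|\E_q[l(X)]-\E_p[l(X)]|\le \sqrt{\E_q[f_l^p(X)^2]}\,\sqrt{\J(p,q)}.
\end{equation}
Here $f_l^p$ solves the Stein equation for $l$, and $\J(p,q)=\E_q[(p'/p-q'/q)^2(X)]$. They applied \eqref{eq:LS} to the inequalities
\begin{equation}\label{eq:shimizu}
\int|p-q|\le\kappa_1\sqrt{\J(p,q)},\qquad \sup|p-q|\le\kappa_2\sqrt{\J(p,q)},
\end{equation}
which go back to Shimizu \cite{S75} when $p$ is the standard Gaussian density $\phi$. For that target the best constants we know of are $\kappa_1=1$ (see \cite{GLWY09}) and $\kappa_2=1$ (see \cite{LS11,LS13}).

We show that, for even log-concave targets whose tails are at most Gaussian in the sense of Definition~\ref{def:class}, and for $|l|\le1$, the factor $\E_q[f_l^p(X)^2]$ in \eqref{eq:LS} can be replaced by $\E_p[f_{\sgn}^p(X)^2]$. This quantity depends neither on $q$ nor on $l$, and it is optimal. Together with a separate argument for the supremum norm, this gives the exact Gaussian values $\kappa_1=\sqrt{\log2}$ and $\kappa_2=1/2$.

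\section{Results}

Throughout, the target $p$ is positive and continuous on an open interval $S$ and vanishes elsewhere. Its distribution function is $P$, and that of $\phi$ is $\Phi$. For a probability density $q$ on $S$ we put $g=\sqrt{q/p}$ and
\begin{equation}\label{eq:J}
\J(p,q)=4\int_S g'(x)^2p(x)\,dx
\end{equation}
if $g$ is locally absolutely continuous on $S$, and $\J(p,q)=\infty$ otherwise. For positive $C^1$ densities this agrees with the expression above. No boundary terms are included. The Stein operator is $\mathcal T(f,p)=(fp)'/p$, and the equation $\mathcal T(f,p)=l-\E_p[l(X)]$ has the solution
$$f_l^p(x)=\frac1{p(x)}\int_{-\infty}^x(l(u)-\E_p[l(X)])p(u)\,du .$$

\begin{definition}\label{def:class}
We denote by $\K$ the class of even log-concave densities $p$ such that $P^{-1}\circ\Phi$ is concave on $[0,\infty)$. For an even density $p$ we set
$$\sigma_p^2=\E_p[f_{\sgn}^p(X)^2]=\int_S\frac{\min(P(x),1-P(x))^2}{p(x)}\,dx .$$
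\end{definition}

The concavity condition says that $p$ precedes $\phi$ in van Zwet's kurtosis order \cite{vZ64}.

\begin{example}\label{ex:targets}
Let $p=e^{-V}$ on a symmetric interval $(-\ell,\ell)$, $0<\ell\le\infty$, with $V$ even, convex and $C^2$. If $V''$ is nondecreasing on $[0,\ell)$, then $p\in\K$ by Lemma~\ref{lem:cross} below. This covers the following targets.
\begin{enumerate}
\item The standard Gaussian, for which $\sigma_\phi^2=\log 2$ (Lemma~\ref{lem:gauss}).
\item The uniform law on $(-1/2,1/2)$, for which $\sigma_p^2=2\int_0^{1/2}u^2du=1/12$.
\item The semicircle law on $(-2,2)$, for which the substitution $x=2\cos\theta$ gives
$$\sigma_p^2=\frac4\pi\int_0^{\pi/2}(\theta-\sin\theta\cos\theta)^2d\theta=\frac{\pi^2}6-\frac34 .$$
\item The densities proportional to $e^{-d|x|^\alpha}$ with $d>0$ and $\alpha\ge2$, among them $e^{-x^4/12}$.
\item The densities $p_n$ proportional to $\cos^{n-1}x$ on $(-\pi/2,\pi/2)$, $n\ge2$. In particular $\sigma_{p_2}^2=2\log2-1$.
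\end{enumerate}
\end{example}

Our first main result is the following.

\begin{theorem}[Optimal $L^1$ bound]\label{th:L1}
Let $p\in\K$. For every probability density $q$ on $S$ and every measurable $l$ with $|l|\le1$,
\begin{equation}\label{eq:main}
|\E_q[l(X)]-\E_p[l(X)]|\le\int_S|p-q|\le\sigma_p\sqrt{\J(p,q)} .
\end{equation}
The constant $\sigma_p$ cannot be decreased, even if one bounds only the left-hand side with $l=\sgn$.
\end{theorem}

After a rearrangement it suffices to treat half-lines. We then use a quadratic Stein equation, in which $\mathcal T(f,p)+f^2$ is constant on each side of the endpoint of the half-line. The main work, done in Lemma~\ref{lem:match}, is to show that the two one-sided solutions meet with a jump of the right sign.

We shall mostly use the variable $t=2P(x)-1\in(-1,1)$. For even $p$ put
$$I_p(t)=2p(x),\qquad \rho=I_p^{-2},\qquad\lambda(t)=(1-t^2)^2\rho(t).$$
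Then $dt=I_p\,dx$, and if $g$ is regarded as a function of $t$,
\begin{equation}\label{eq:tvar}
\int_Sq=\frac12\int_{-1}^1g^2dt,\qquad \J(p,q)=2\int_{-1}^1\frac{g'^2}{\rho}\,dt,\qquad\sigma_p^2=\int_0^1(1-t)^2\rho\,dt .
\end{equation}
The derivative of $P^{-1}\circ\Phi$ at $x$ is the value of $I_\phi/I_p$ at $2\Phi(x)-1$. Hence the concavity condition in Definition~\ref{def:class} means that $I_p/I_\phi$ is nondecreasing on $[0,1)$. If $p=e^{-V}$ with $V$ of class $C^2$, then $I_p'(t)=-V'(x)$ and $-I_p(t)I_p''(t)=V''(x)$. In particular $I_\phi I_\phi''=-1$.

Let $m_p$ be the probability measure $\sigma_p^{-2}(1-t)^2\rho(t)\,dt$ on $(0,1)$. It does not change when $p$ is rescaled. We write
$$L=\log2\in(0.69314,\,0.69315),\qquad\tau_0=\frac1{2L}\in(0.72,\,0.73).$$

\begin{lemma}\label{lem:cross}
Let $I$ be positive, concave and $C^2$ on $[0,1)$, with $I'(0)=0$. Put $K=-II''$.
\begin{enumerate}[(1)]
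\item If $K$ is nondecreasing, so is $I/I_\phi$.
\item Suppose that $K$ first increases and then decreases, that $I(1^-)=0$, and that $I(0)>cI_\phi(0)$ for some $c>0$. Then $I-cI_\phi$ never takes a positive value after a negative one.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $c>0$ and $D=I-cI_\phi$, so that $D'(0)=0$ and $D(1^-)\ge0$. Every connected component of $\{D<0\}$ in $[0,1)$ contains a point where $D$ is minimal on that component. There $D''\ge0$, whence $K\le cI/I_\phi<c^2$. In the same way, every component of $\{D>0\}$ at whose right end $D$ tends to zero contains a point where $K>c^2$.

If (1) failed, then for some $c$ a positive value of $D$ would precede a negative one. The same would then be true of $K-c^2$, which is impossible. If (2) failed, $K-c^2$ would take the signs $+,-,+$ in this order, which is also impossible.
\end{proof}

\begin{lemma}\label{lem:gauss}
We have $\sigma_\phi^2=L$ and, for $0\le t<1$,
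\begin{equation}\label{eq:gauss}
(1-t^2)\frac{I_\phi'(t)}{I_\phi(t)}\le-\frac{3t}2,\qquad\frac{1+t}{1-t}\,m_\phi((t,1))\le1-\frac t4 .
\end{equation}
\end{lemma}

\begin{proof}
Polar coordinates give the classical formula $(1-\Phi(x))^2=\frac1\pi\int_0^{\pi/4}e^{-x^2/(2\sin^2\theta)}d\theta$ for $x\ge0$. Dividing by $\phi(x)$ and integrating, we get $\sigma_\phi^2=2\int_0^{\pi/4}\tan\theta\,d\theta=L$.

For $I=(1-t^2)^{3/4}$ the function $K=\frac32(1-t^2/2)(1-t^2)^{-1/2}$ is increasing. Lemma~\ref{lem:cross}(1) gives $I_\phi'/I_\phi\le I'/I$, which is the first inequality.

For the second, let $c_0=(L-\frac14)^{-1}$ and $I=c_0^{-1/2}(1-t^2)(1-t^2/2)^{-1/2}$. Now
$$K=\frac3{2c_0}(1-t^2)(1-t^2/2)^{-3}$$
increases up to $t^2=1/2$ and then decreases. Also $I(0)^2=L-\frac14>\frac{2L}\pi=LI_\phi(0)^2$. The measure
$$m(dt)=\frac{(1-t)^2}{I(t)^2}\,dt=c_0\,\frac{1-t^2/2}{(1+t)^2}\,dt$$
has mass one on $(0,1)$. By Lemma~\ref{lem:cross}(2) with $c=\sqrt L$, the density of $m_\phi-m$ is first nonnegative and then nonpositive. Thus $m_\phi((t,1))\le m((t,1))$. With $\alpha=(1-t)/2$, integration gives
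$$\frac{1+t}{1-t}\,m((t,1))=c_0\Big(\alpha-\frac34-\frac{1-\alpha}\alpha\log(1-\alpha)\Big)=c_0\Big(\frac14+\alpha-\sum_{n\ge1}\frac{\alpha^n}{n(n+1)}\Big).$$
This function is concave in $t$. At $t=0$ it has value $1$ and slope $2-c_0$, and $2-c_0<-1/4$ because $L<25/36$.
\end{proof}

The next lemma transfers these Gaussian estimates to the solutions of a Riccati equation attached to any $p\in\K$.

\begin{lemma}\label{lem:b}
Let $p\in\K$ with $\sigma_p=1$. There are finite nonzero measures $\nu_t$ on $[0,\tau_0]$, $0\le t<1$, with $\nu_0$ of mass one, such that the function
\begin{equation}\label{eq:spec}
\beta(t,r)=\int\frac{\nu_t(d\tau)}{1-r\tau},\qquad r<2L,
\end{equation}
satisfies
\begin{equation}\label{eq:ric}
(1-t^2)\,\partial_t\beta=-\lambda+2\beta-r\beta^2
\end{equation}
and
\begin{equation}\label{eq:bbounds}
\beta(t,0)\le1-\frac t4,\qquad \beta(t,L)\le\frac1L\Big(1-\frac t2\Big).
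\end{equation}
\end{lemma}

\begin{proof}
Let $G_t$ be the integral operator on $L^2((t,1),\rho\,du)$ with kernel
$$G_t(u,w)=\frac{(u\wedge w-t)(1-u\vee w)}{1-t}.$$
This is the Dirichlet Green function of $-d^2/du^2$ on $(t,1)$, so it is positive semidefinite. Let $e(u)=1-u$.

\emph{Comparison with the Gaussian.} Divide functions by $e$, extend them by zero to $(0,1)$, and compose them with the quantile function $U_p$ of $m_p$. This is an isometry into $L^2(0,1)$. It sends $e$ to $\mathbb I_{\{U_p>t\}}$ and $G_t$ to the operator with kernel
$$(\xi,\xi')\longmapsto\Big(\frac1{1-U_p(\xi)\wedge U_p(\xi')}-\frac1{1-t}\Big)^+ .$$
Since $dm_p/dm_\phi$ is nonincreasing, $U_p\le U_\phi$. Therefore $\|G_t\|$ and all the numbers $\langle e,G_t^ne\rangle$, $n\ge0$, are at most their values for the rescaled Gaussian, that is, for $\rho=1/(LI_\phi^2)$. The same formula gives $\|G_t\|\le\|G_0\|$.

\emph{The Gaussian values.} Let $\rho=1/(LI_\phi^2)$. The function $H=-I_\phi I_\phi'$, which equals $2x\phi(x)$, is positive on $(0,1)$, vanishes at both ends, and satisfies $H''=-2L\rho H$. Hence $H=2LG_0H$, and Schur's test gives $\|G_0\|\le\tau_0$. Next, $I_\phi\in L^2(\rho\,du)$, $I_\phi''=-L\rho I_\phi$ and $I_\phi(1^-)=0$. So $I_\phi=\frac{I_\phi(t)}{1-t}e+LG_tI_\phi$ on $(t,1)$, and
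\begin{equation}\label{eq:atL}
\langle e,(1-LG_t)^{-1}e\rangle=-\frac{1-t}{LI_\phi(t)}\int_t^1(1-u)I_\phi''(u)\,du=\frac{1-t}L\Big(1+(1-t)\frac{I_\phi'(t)}{I_\phi(t)}\Big).
\end{equation}

\emph{Definition of $\beta$.} For general $p$ and $r<2L$ we may now put
$$Y(t)=\langle e,(1-rG_t)^{-1}e\rangle,\qquad \beta(t,r)=\frac{1+t}{1-t}\,Y(t).$$
The spectral theorem gives \eqref{eq:spec}, and $\nu_0$ has mass $\sigma_p^2=1$. The bounds \eqref{eq:bbounds} follow from the comparison, applied term by term to the Neumann series, and from \eqref{eq:gauss} and \eqref{eq:atL}.

\emph{The differential equation.} Let $F=(1-rG_0)^{-1}e$ and $c(t)=F(t)/(1-t)$. The equation $F=e+rG_0F$ reads
$$c(t)=1+r\int_0^twF(w)\rho(w)\,dw+\frac{rt}{1-t}\int_t^1eF\rho ,$$
so $c(0)=1$ and $c'=r(1-t)^{-2}\int_t^1eF\rho$. For $u>t$ we have
$$G_0(u,w)=G_t(u,w)\mathbb I_{\{w>t\}}+\frac{1-u}{1-t}\,G_0(t,w).$$
Thus $F=c(t)e+rG_tF$ on $(t,1)$, and $\int_t^1eF\rho=c(t)Y(t)$. It follows that $c'=rcY/(1-t)^2$. As $Y$ is bounded, $c$ never vanishes. Finally $(cY)'=-(1-t)^2\rho c$, so that $Y'=-(1-t)^2\rho-rY^2/(1-t)^2$. This is \eqref{eq:ric}.
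\end{proof}

\begin{lemma}[Matching inequality]\label{lem:match}
Let $p\in\K$ with $\sigma_p=1$. Let $v\in(-1,1)$ and $0<k\le(1+v)/2$, and put
$$y=v-k,\qquad s=k(1-y),\qquad r=k(1+y).$$
There are positive functions $a$ on $(-1,v]$ and $b$ on $[v,1)$ such that
\begin{equation}\label{eq:ab}
(1-t^2)a'=\lambda-2a-sa^2,\qquad(1-t^2)b'=-\lambda+2b-rb^2,
\end{equation}
and $a(v)+b(v)\le2/(1-y^2)$.
\end{lemma}

\begin{proof}
We have $|y|<1$, $k<1$, $s>0$ and $0<r\le(1+v)^2/4<1$. Set $b(t)=\beta(t,r)$ for $t\ge0$ and $a(t)=\beta(-t,-s)$ for $t\le0$. Since $\lambda$ is even, these functions solve \eqref{eq:ab}, and we continue them as solutions across $0$. Both remain positive because $\lambda>0$. The function $a$ exists on all of $(-1,1)$ because $(1-t^2)a'\le\lambda$. Put
$$Z=\frac{a+b}2,\qquad Z_*=\frac1{1-y^2}.$$
We must show that $b$ reaches $v$ and that $Z(v)\le Z_*$. Adding the two equations eliminates $\lambda$:
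\begin{equation}\label{eq:Z}
(1-t^2)Z'=b-a-\tfrac12(sa^2+rb^2).
\end{equation}
With $\eta(\tau)=y+k(1-y^2)\tau>-1$, formula \eqref{eq:spec} gives
$$Z(0)-1=\frac12\int\Big(\frac{r\tau}{1-r\tau}-\frac{s\tau}{1+s\tau}\Big)\nu_0(d\tau)=\int\frac{r\tau}{1-r\tau}\,\frac{\eta(\tau)}{1+\eta(\tau)}\,\nu_0(d\tau).$$
Consequently
\begin{equation}\label{eq:Z0}
Z(0)-1\le(b(0)-1)\frac{\eta_0^+}{1+\eta_0^+},\qquad\eta_0=y+k\tau_0=\tau_0v+(1-\tau_0)y<v .
\end{equation}

\emph{Step 1: the case $v\le0$.} Here $Z(0)\le1$ by \eqref{eq:Z0}, and $|y|=k+|v|$. For $t\le0$ we have $a(t)\le\beta(-t,0)\le1$. Equation \eqref{eq:Z} can be written
$$-(1-t^2)Z'=ka^2-2(Z-a)(1-rZ).$$
Since $rZ_*=k/(1-y)<1$, the right-hand side is at most $k$ whenever $1\le Z\le Z_*$. Let $t$ decrease from $0$ towards $v$. Up to the first time that $Z$ equals $Z_*$ we therefore have
$$Z(t)\le1+\frac{k|v|}{1-v^2}<1+\frac{y^2}{1-y^2}=Z_* .$$
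So there is no such time. In particular $b$ stays bounded and extends to $v$, and $Z(v)<Z_*$.

\emph{Step 2: a sufficient condition when $v>0$.} Let $W=Z-Z_*$. By the Cauchy--Schwarz inequality,
$$\tfrac12(sa^2+rb^2)\ge\frac{2sr}{s+r}Z^2=k\frac{Z^2}{Z_*}\ge k(2Z-Z_*).$$
Hence \eqref{eq:Z} gives $(1-t^2)W'+2(1+k)W\le2b-(2+k)Z_*$. Multiply by $w(t)=(1+t)^k(1-t)^{-2-k}$ and integrate to obtain
\begin{equation}\label{eq:W}
\Big(\frac{1+v}{1-v}\Big)^{1+k}W(v)\le W(0)-\int_0^v\big((2+k)Z_*-2b\big)w\,dt .
\end{equation}
The function $(1-t)^2w(t)$ is increasing and at least $1$. So $\int_0^vw\ge v/(1-v)$. Moreover the mean $\bar t$ of $t$ on $[0,v]$ with respect to the weight $w$ satisfies, by the inequalities of Chebyshev and Cauchy--Schwarz,
\begin{equation}\label{eq:mean}
1-\bar t\le\frac{\int_0^v(1-t)^{-1}dt}{\int_0^v(1-t)^{-2}dt}\le\sqrt{1-v}\le1-\frac v2 .
\end{equation}
By \eqref{eq:W}, it is enough to find a lower bound $\Gamma$ for the $w$-mean of $(2+k)Z_*-2b$ such that
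\begin{equation}\label{eq:goal}
\Gamma\ge0\qquad\text{and}\qquad\Gamma\ge\frac{1-v}v\,W(0).
\end{equation}

\emph{Step 3: the case $v>0$, $r\le L$.} By \eqref{eq:spec}, $1/\beta(t,\cdot)$ is a multiple of a harmonic mean of positive affine functions, so it is concave. Put $\omega=1-r/L+r$. Since $9/13<L<1$, we have $1-4r/9\le\omega\le1$. From \eqref{eq:bbounds} and Jensen's inequality,
$$\frac1{b(t)}\ge\frac{1-r/L}{1-t/4}+\frac r{1-t/2}\ge\frac{\omega}{1-(1+r/\omega)t/4}.$$
Thus
$$b(t)\le B\Big(1-\frac{(1+r)t}4\Big),\qquad B=\frac1{1-4r/9}<\frac32,\qquad B-1=\frac49rB .$$
Using $Z_*\ge1+y^2$, \eqref{eq:mean} and \eqref{eq:Z0}, we may take
\begin{equation}\label{eq:Gamma}
\Gamma=k+2y^2-\frac89rB+\frac{(1+r)Bv}4,\qquad\text{and we have}\qquad W(0)\le(B-1)\eta_0^+-y^2 .
\end{equation}

Suppose first that $r\le v$. We claim that $W(0)\le\frac34(B-1)v=rBv/3$. For $y\le0$ this follows from $\eta_0\le\tau_0v$. For $y>0$, maximizing over $y$ and using $B-1\le2v/3$ gives
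$$W(0)\le(B-1)\tau_0v+\frac{(B-1)^2(1-\tau_0)^2}4\le(B-1)v\Big(\tau_0+\frac{(1-\tau_0)^2}6\Big),$$
and the last bracket is below $3/4$. Also $k+2y^2=r-ky+2y^2\ge r-r^2/8$: this is clear for $y\le0$, and for $y>0$ it follows from $k\le r$. Using $v\ge r$ once more,
\begin{align*}
\Gamma-\frac{(1-v)rB}3&\ge rB\Big[\Big(1-\frac r8\Big)\Big(1-\frac{4r}9\Big)-\frac89+\frac{1+r}4-\frac{1-r}3\Big]\\
&=rB\Big[\frac1{36}+\frac r{72}+\frac{r^2}{18}\Big]>0 .
\end{align*}
This proves \eqref{eq:goal}.

Suppose next that $d=r-v>0$. Since $d=-y(1-k)$, we have $y<0$ and $d\le|y|$. Hence $k=r+k|y|\ge r+rd$. Substituting $v=r-d$ in \eqref{eq:Gamma},
\begin{align*}
\Gamma&\ge\frac{rB(13-7r)}{36}-Bd\Big(\frac14-\frac{3r}4+\frac{4r^2}9\Big)+2d^2\\
&\ge\frac{rB(13-7r)}{36}-Bd\Big(\frac14-\frac r3\Big)+2d^2,
\end{align*}
where the second line uses $r\le15/16$. This is nonnegative, because $d\le r$ and $0\le\frac14-\frac r3\le\frac{13-7r}{36}$. As $y\le-d$, \eqref{eq:Gamma} also gives $W(0)\le rBv/3-d^2$. Therefore
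$$\Gamma-\frac{1-v}vW(0)\ge\frac{rB(1+5r)}{36}-\frac{Bd}4+d^2+\frac{d^2}v\ge\frac{rB}{36}-\frac{Bd}4+\frac{d^2}r .$$
The last quadratic in $d$ has discriminant $B^2/16-B/9<0$. So \eqref{eq:goal} holds again.

\emph{Step 4: the case $v>0$, $r>L$.} For $\tau\in[0,\tau_0]$ we have $\frac{1-L\tau}{1-r\tau}\le\frac L{2L-r}$. So \eqref{eq:spec} and \eqref{eq:bbounds} give
$$b(t)\le B\Big(1-\frac t2\Big),\qquad\text{where now}\quad B=\frac1{2L-r}.$$
Put $u=\sqrt{1-v}$ and $c=2L-1$. By \eqref{eq:mean} we may take $\Gamma=2+k-B(1+u)$. From $L<r\le(1+v)^2/4$ we get $v>0.66$, and so $u^2<c$. Since $c<1/B<1$, \eqref{eq:Z0} yields
$$\frac{1-v}vW(0)\le\frac{(B-1)u^2}{1+v}\le\frac{1-c}{1.66}Bu^2\le0.37Bu^2 .$$
We have $1/B=c+1-r$, $\;1-r=u^2(1+y)+y^2$ and $2+k=3-u^2-y$. Expanding the product,
$$\frac{2+k}B=3c+\big(3-c-(1-r)\big)u^2-(c-2u^2)y+(2+k)y^2 .$$
Here $3-c-(1-r)\ge3-L>2.3$. Since $|c-2u^2|\le c$, the last two terms add up to at least $-c^2/8$. Finally $3c-c^2/8>1.14$. It follows that
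$$\frac\Gamma B-0.37u^2\ge0.14-u+1.93u^2>0,$$
because $4\cdot0.14\cdot1.93>1$. This proves \eqref{eq:goal} in the last case.
\end{proof}

The remaining tool is the classical rearrangement principle of P\'olya--Szeg\H o type (see \cite{E84} for the Gaussian case, and \cite{BH97}). We include a proof of the version we need. Let $(M,\mu)$ be either $(S,p\,dx)$ or a complete connected Riemannian manifold with a probability measure having a smooth positive density. Write $\mu^+(A)=\liminf_{\varepsilon\downarrow0}(\mu(A^\varepsilon)-\mu(A))/\varepsilon$, where $A^\varepsilon$ is the $\varepsilon$-neighbourhood of $A$. Consider the condition
\begin{equation}\label{eq:iso}
\mu^+(A)\ge p\big(P^{-1}(\mu(A))\big)\qquad\text{for all Borel sets $A$ with }0<\mu(A)<1 .
\end{equation}
For even log-concave $p$ it holds on $(S,p\,dx)$, by Bobkov \cite{B96}.

\begin{lemma}\label{lem:rearr}
Let $p$ be even and assume \eqref{eq:iso}. For every bounded Lipschitz function $g$ on $M$ there is a nondecreasing locally Lipschitz function $g^*$ on $S$ whose law under $p$ is that of $g$ under $\mu$, and such that $\int_S((g^*)')^2p\le\int_M|\nabla g|^2d\mu$.
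\end{lemma}

\begin{proof}
The function $g^*(x)=\inf\{c:\mu(g\le c)\ge P(x)\}$ has the required law. Let $x_1<x_2$, $c_i=g^*(x_i)$ and $A=\{c_1<g<c_2\}$. Then $\mu(A)\le P(x_2)-P(x_1)$, and $\mu(g\le c)\in[P(x_1),P(x_2)]$ for $c_1<c<c_2$. The co-area inequality \cite{BH97} gives $\int_A|\nabla g|\,d\mu\ge\int_{c_1}^{c_2}\mu^+(g>c)\,dc$. With \eqref{eq:iso} and the Cauchy--Schwarz inequality this yields
$$(c_2-c_1)^2\min_{[x_1,x_2]}p^2\le(P(x_2)-P(x_1))\int_A|\nabla g|^2d\mu .$$
So $g^*$ is locally Lipschitz. Now divide by $P(x_2)-P(x_1)$ and sum over the cells of a partition of a compact subinterval of $S$. The corresponding sets $A$ are disjoint. Letting the mesh tend to zero and then exhausting $S$ proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:L1}]
The first inequality in \eqref{eq:main} is obvious. The second is invariant under rescaling, so we assume $\sigma_p=1$, and also $\J(p,q)<\infty$. Truncate $g=\sqrt{q/p}$, make it constant near each end of $S$, smooth it and renormalize it. This approximates $g$ and $g'$ in $L^2(p)$, so we may assume that $g$ is bounded and Lipschitz. By Lemma~\ref{lem:rearr} we may then take $g$ nonnegative, bounded, nondecreasing and locally Lipschitz. There is nothing to prove if $g$ is constant.

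Otherwise, in the variable $t$, the set $\{g>1\}$ is an interval $(v,1)$ with $|v|<1$. Put
$$k=\frac12\int_S|p-q|=\frac12\int_v^1(g^2-1)\,dt=\frac12\int_{-1}^v(1-g^2)\,dt .$$
Then $0<k\le(1+v)/2$. Take $y,s,r,a,b$ from Lemma~\ref{lem:match} and define
$$N_-=\frac1{s(1+t)}+\frac a{1-t^2}\ \text{ on }(-1,v],\qquad N_+=\frac1{r(1-t)}-\frac b{1-t^2}\ \text{ on }[v,1).$$
Equations \eqref{eq:ab} become $N_-'=\rho-sN_-^2$ and $N_+'=\rho+rN_+^2$. Moreover
$$(1-v^2)\big(N_+(v)-N_-(v)\big)=\frac{1+v}r-\frac{1-v}s-a(v)-b(v)=\frac2{1-y^2}-a(v)-b(v)\ge0 .$$
Since $N_-$ is positive and $N_+$ is increasing, the functions $F_\pm=1/N_\pm$ are positive. They satisfy
$$F_-'+\rho F_-^2=s,\qquad F_+'+\rho F_+^2=-r,\qquad F_+(v)\le F_-(v).$$
In the variable $x$, the functions $f=F_-/I_p$ and $f=F_+/I_p$ solve the quadratic Stein equations $\mathcal T(f,p)+f^2=s$ and $\mathcal T(f,p)+f^2=-r$ respectively.

Completing the square gives $(F_\pm g^2)'\le(F_\pm'+\rho F_\pm^2)g^2+g'^2/\rho$. Integrate this over $(t_0,v)$ and $(v,t_1)$, and add. Since $F_+(v)\le F_-(v)$ and $F_+(t_1)>0$, we obtain
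$$r\int_v^{t_1}g^2dt-s\int_{t_0}^vg^2dt\le\int_{t_0}^{t_1}\frac{g'^2}\rho\,dt+F_-(t_0)g(t_0)^2 .$$
Let $t_0\to-1$ and $t_1\to1$. The last term tends to zero because $F_-(t)\le s(1+t)$. The left-hand side tends to
$$r(1-v+2k)-s(1+v-2k)=2k(y-v)+4k^2=2k^2 .$$
By \eqref{eq:tvar} we get $2k^2\le\J(p,q)/2$, which is \eqref{eq:main}.

For optimality, let $p\in\K$ be arbitrary and let compact symmetric intervals $S_n$ increase to $S$. Let $u_n$ be the bounded odd function with derivative $\mathbb I_{S_n}\min(P,1-P)/p$. By Fubini's theorem,
$$\E_p[\sgn(X)u_n(X)]=\E_p[u_n'(X)^2]=\int_{S_n}\frac{\min(P,1-P)^2}p=:\sigma_n^2\longrightarrow\sigma_p^2 .$$
For $q=(1+\varepsilon u_n)p$ and $\varepsilon\downarrow0$ we have $\E_q[\sgn X]-\E_p[\sgn X]=\varepsilon\sigma_n^2$ and $\J(p,q)\sim\varepsilon^2\sigma_n^2$. Any admissible constant is therefore at least $\sigma_n$ for every $n$.
\end{proof}

Bounding Fisher information from below by completing a square is a classical device; see, for instance, the proof of Lemma 1.5 in the arXiv version of \cite{JB04}. The use of a step potential is an instance of the duality between information inequalities and principal eigenvalues in \cite[Theorem 2.2]{GLWY09}. The sharp constant comes from Lemma~\ref{lem:match}.

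Our second main result concerns the Gaussian target on the line.

\begin{theorem}[Optimal uniform bound]\label{th:sup}
For every probability density $q$ on $\R$,
$$\sup_{x\in\R}|q(x)-\phi(x)|\le\frac12\sqrt{\J(\phi,q)},$$
and the constant $1/2$ cannot be decreased.
\end{theorem}

\begin{proof}
Assume $0<\J(\phi,q)<\infty$. As in \cite{JB04}, we separate $g=\sqrt{q/\phi}$ from its mean. Write $g=\cos\theta+u\sin\theta$ with $\sin\theta>0$, $\E_\phi[u(X)]=0$ and $\E_\phi[u(X)^2]=1$. Put $s=\E_\phi[u'(X)^2]$. Then $\J(\phi,q)=4s\sin^2\theta$, and
$$|g^2-1|=\sin\theta\,\big|2u\cos\theta+(u^2-1)\sin\theta\big|\le(1+u^2)\sin\theta .$$
It is therefore enough to prove that
\begin{equation}\label{eq:point}
\phi(x)(1+u(x)^2)\le\sqrt s\qquad\text{for all }x .
\end{equation}

Expand $u=\sum_{n\ge1}u_nh_n$ in the orthonormal Hermite polynomials. Then $\sum u_n^2=1$ and $s=\sum nu_n^2\ge1$. The series converges in $H^1(\phi)$, hence pointwise. By the Cauchy--Schwarz inequality,
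\begin{equation}\label{eq:CS}
u(x)^2\le2s\sum_{n\ge1}\frac{h_n(x)^2}{n+s}.
\end{equation}
With $c=\tanh(t/2)$, Mehler's formula gives
$$\phi(x)\sum_{n\ge0}\frac{h_n(x)^2}{n+s}=\frac1{\sqrt{2\pi}}\int_0^\infty e^{-st}\frac{e^{-cx^2/2}}{\sqrt{1-e^{-2t}}}\,dt .$$
By convexity, $e^{-cx^2/2}\le(1-c)+ce^{-x^2/2}$. For the first term we use
$$\frac{1-c}{\sqrt{1-e^{-2t}}}=\frac1{\cosh(t/2)\sqrt{2\sinh t}}\le\frac1{\sqrt{2t}},$$
so its contribution is at most $1/(2\sqrt s)$. For the second, the function
$$\psi(t)=\frac c{\sqrt{1-e^{-2t}}}=(1-e^{-t})^{1/2}(1+e^{-t})^{-3/2}$$
is increasing. As $s\ge1$,
$$s\int_0^\infty e^{-st}\psi(t)\,dt=\int_0^\infty e^{-t}\psi(t/s)\,dt\le\int_0^1\frac{(1-w)^{1/2}}{(1+w)^{3/2}}\,dw=2-\frac\pi2<\frac12 ,$$
so its contribution is at most $\phi(x)/(2s)$. Removing the term $n=0$, which equals $\phi(x)/s$, leaves
$$\phi(x)\sum_{n\ge1}\frac{h_n(x)^2}{n+s}\le\frac1{2\sqrt s}-\frac{\phi(x)}{2s}.$$
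Together with \eqref{eq:CS} this proves \eqref{eq:point}.

For optimality take $q(x)=\frac n2e^{-n|x|}$. Then $q(0)=n/2$ and $\J(\phi,q)=n^2-2+2/n^2$, and we let $n\to\infty$.
\end{proof}

\section{Application}

Through Lemma~\ref{lem:rearr}, Theorem~\ref{th:L1} extends to higher dimensions. Let $M$ be a complete connected Riemannian manifold with a probability measure $\mu=e^{-V}d{\rm vol}$, where $V$ is smooth. For a probability density $h$ with respect to $\mu$, put $\J_\mu(h)=4\int|\nabla\sqrt h|^2d\mu$ if $\sqrt h\in H^1_{\rm loc}(M)$, and $\J_\mu(h)=\infty$ otherwise.

\begin{corollary}\label{cor:dim}
If $(M,\mu)$ satisfies \eqref{eq:iso} for some $p\in\K$, then every probability density $h$ satisfies
\begin{equation}\label{eq:dim}
\Big(\int_M|h-1|\,d\mu\Big)^2\le C\,\J_\mu(h)
\end{equation}
with $C=\sigma_p^2$. In particular:
\begin{enumerate}[1.]
\item If ${\rm Ric}+\nabla^2V\ge R$ for a constant $R>0$, then \eqref{eq:dim} holds with $C=(\log2)/R$. For the standard Gaussian measure on $\R^n$, the best constant is $\log2$ for every $n\ge1$.
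\item If $M$ has dimension $n\ge2$, ${\rm Ric}\ge n-1$ and $\mu$ is the normalized volume, then \eqref{eq:dim} holds with $C=\sigma_{p_n}^2$, where $p_n$ is as in Example~\ref{ex:targets}. This is the best constant on the unit sphere.
\end{enumerate}
\end{corollary}

\begin{proof}
By truncation, cutoff and smoothing we may assume that $g=\sqrt h$ is bounded and Lipschitz. Let $q=(g^*)^2p$, with $g^*$ from Lemma~\ref{lem:rearr}. Then $\int|p-q|=\int|h-1|\,d\mu$ and $\J(p,q)\le\J_\mu(h)$, so Theorem~\ref{th:L1} gives \eqref{eq:dim}.

In case 1, the isoperimetric inequality of Bakry and Ledoux \cite{BL96} is \eqref{eq:iso} with $p$ the centred Gaussian density of variance $1/R$. In case 2, the L\'evy--Gromov inequality \cite[Appendix C]{G99} is \eqref{eq:iso} with $p=p_n$. Optimality follows from Theorem~\ref{th:L1}, applied to functions of one coordinate on $\R^n$ and to functions of the latitude on the sphere.
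\end{proof}

On the line we obtain the optimal constants for two standard probability metrics, and a simple bound for them.

\begin{corollary}\label{cor:kol}
Let $p\in\K$, and let $q$ be a probability density on $S$ with distribution function $Q$. Then
$$\sup_x|Q(x)-P(x)|\le\sup_{A\ \mathrm{Borel}}\Big|\int_A(q-p)\Big|\le\frac{\sigma_p}2\sqrt{\J(p,q)},$$
and $\sigma_p/2$ is optimal for both distances. Moreover
$$\sigma_p\le\frac1{p(0)}\sqrt{\frac{\log2}{2\pi}}<\frac1{3p(0)} .$$
\end{corollary}

\begin{proof}
The middle term equals $\frac12\int|p-q|$, and $2(P(0)-Q(0))=\E_q[\sgn X]-\E_p[\sgn X]$. So the inequality and its optimality follow from Theorem~\ref{th:L1}. For the last claim, insert $I_p\ge(p(0)/\phi(0))I_\phi$ in \eqref{eq:tvar}.
\end{proof}

We end by comparing these constants with earlier ones. For the Gaussian target, Shimizu \cite{S75} obtained \eqref{eq:shimizu} with $\kappa_2=1+\sqrt{6/\pi}$, and Johnson and Barron \cite{JB04} with $\kappa_1=\sqrt2$. Ley and Swan \cite{LS11,LS13} gave $\kappa_1=\sqrt2$ and $\kappa_2=1$. For the target proportional to $e^{-x^4/12}$ they gave $\kappa_1=2^{3/4}\approx1.68$, while Corollary~\ref{cor:kol} shows that the optimal value $\sigma_p$ is below $1.13$.

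The closest general result is due to Guillin, L\'eonard, Wu and Yao \cite[Section 3]{GLWY09}, who proved \eqref{eq:dim} with $C$ equal to the Poincar\'e constant. That bound is sharp over the class of all reversible Markov processes, but it need not be sharp for a given target. It gives $C=1$ for the Gaussian, as do Pinsker's inequality and the logarithmic Sobolev inequality combined. It gives $1/\pi^2$ for the uniform law on an interval of length one, and $1/2$ for the two-dimensional sphere. The optimal values are $\log2$, $1/12$ and $2\log2-1$.

Rapin and Swan \cite{RS26} and Eichelsbacher \cite{E26} recently found the sharp uniform bound $1/(4p(0))$ on the Stein solutions for half-lines, for targets including $e^{-d|x|^\alpha}$ with $\alpha\ge2$. Inserted in \eqref{eq:LS}, it bounds the Kolmogorov distance with the constant $1/(4p(0))$. For these power-exponential targets, Corollary~\ref{cor:kol} gives a constant below $1/(6p(0))$ and applies to all Borel sets.

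\begin{remark}
The tail condition in Definition~\ref{def:class} cannot simply be dropped. The Laplace density $p(x)=\frac12e^{-|x|}$ is even and log-concave, with $\sigma_p=1$. But $q(x)=\frac\varepsilon2e^{-\varepsilon|x|}$ has $\J(p,q)=(1-\varepsilon)^2$, and $\int|p-q|\to2$ as $\varepsilon\to0$. Likewise, for the exponential target of rate one, the density $q(x)=\frac12\varepsilon^3x^2e^{-\varepsilon x}$ on $(0,\infty)$ has $\J(p,q)=1+\varepsilon^2$, and $\int|p-q|\to2$. So the bound $\kappa_1\le1$ stated for this target in \cite{LS11,LS13} does not hold with $\J$ as in \eqref{eq:J}. Both laws have Poincar\'e constant $4$, so by \cite{GLWY09} the best constant for each is $\kappa_1=2$.
\end{remark}

\begin{thebibliography}{99}

\bibitem{BL96} D. Bakry and M. Ledoux (1996). L\'evy--Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. \emph{Invent. Math.} \textbf{123}, 259--281.

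\bibitem{B96} S. G. Bobkov (1996). Extremal properties of half-spaces for log-concave distributions. \emph{Ann. Probab.} \textbf{24}, 35--48.

\bibitem{BH97} S. G. Bobkov and C. Houdr\'e (1997). Some connections between isoperimetric and Sobolev-type inequalities. \emph{Mem. Amer. Math. Soc.} \textbf{129}, no. 616.

\bibitem{E84} A. Ehrhard (1984). In\'egalit\'es isop\'erim\'etriques et int\'egrales de Dirichlet gaussiennes. \emph{Ann. Sci. \'Ecole Norm. Sup.} \textbf{17}, 317--332.

\bibitem{E26} P. Eichelsbacher (2026). Stein solution factors via Mills ratios: affine birth rates and symmetric potential distributions. arXiv:2609.25380.

\bibitem{G99} M. Gromov (1999). \emph{Metric Structures for Riemannian and Non-Riemannian Spaces}. Birkh\"auser, Boston.

\bibitem{GLWY09} A. Guillin, C. L\'eonard, L. Wu and N. Yao (2009). Transportation-information inequalities for Markov processes. \emph{Probab. Theory Related Fields} \textbf{144}, 669--695. arXiv:0706.4193.

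\bibitem{JB04} O. Johnson and A. Barron (2004). Fisher information inequalities and the central limit theorem. \emph{Probab. Theory Related Fields} \textbf{129}, 391--409. arXiv:math/0111020.

\bibitem{LS11} C. Ley and Y. Swan (2011). On a connection between Stein characterizations and Fisher information. arXiv preprint, November 2011.

\bibitem{LS13} C. Ley and Y. Swan (2013). Stein's density approach and information inequalities. \emph{Electron. Commun. Probab.} \textbf{18}, no. 7, 1--14.

\bibitem{RS26} F. Rapin and Y. Swan (2026). Representations of solutions to Stein equations and their derivatives over their support. arXiv:2609.17881.

\bibitem{S75} R. Shimizu (1975). On Fisher's amount of information for location family. In \emph{Statistical Distributions in Scientific Work}, Vol. 3, 305--312. Reidel, Dordrecht.

\bibitem{vZ64} W. R. van Zwet (1964). \emph{Convex Transformations of Random Variables}. Mathematical Centre Tracts 7, Amsterdam.

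\end{thebibliography}

\end{document}
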